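# An incremental algorithm for maximal margin classifiers in nearly quadratic time with rough kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for a broad family of kernels, a mistake-driven algorithm computes the maximal margin classifier at the cost of a polylogarithmic number of passes through the data. The family contains the Laplace kernel, every kernel $\exp(-\theta\|x-x'\|^\beta)$ with $0<\beta<2$, and ReLU neural tangent kernels. On any $m$ examples, in any dimension and at any bandwidth, the algorithm reaches a fraction $1-\alpha$ of the optimum margin $\gamma^*$ in $O(m\log^5 m\,\log(m/(\alpha\gamma^*)))$ updates. Each update takes nearly linear time. Earlier bounds for methods of this type are polynomial in the inverse margin or in a condition number, and those for interior point methods are at least the cost of matrix multiplication. The result extends to soft margins, regression and other convex losses, with no dependence on the regularization parameter. Its proof rests on a dimension-free inequality between transport cost and the norm in feature space. The exponent 2 in the running time is optimal under the strong exponential time hypothesis, and the bound on updates fails for the Gaussian kernel, $\beta=2$.

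*Keywords:* Large margin classifiers; Kernel methods; Perceptron algorithm; Sequential minimal optimization; Optimal transport

## 1. Introduction

A support vector machine (SVM) [5] is trained by solving a quadratic program with one variable for each of the $m$ examples. Interior point methods solve it to high accuracy on any data, but their best bounds are no smaller than the time needed to multiply two $m\times m$ matrices [18]. One pass of a kernel perceptron through the data costs only $O(m^2)$ operations.

Many algorithms therefore replace quadratic programming by simple corrections and accept an approximate solution. The incremental margin algorithm (IMA) of Leite and Fonseca Neto [19] calls a fixed margin perceptron with growing margin values. Like Gentile's ALMA [10], it is bounded by $O(R^2/(\alpha\gamma^*)^2)$ updates to attain margin $(1-\alpha)\gamma^*$ on data of radius $R$. Gilbert's algorithm saves a factor $1/\alpha$ [9]. Karmarkar et al. [14] need about $(R/(\alpha\gamma^*))^{2/3}$ matrix-vector products. On general data, a deterministic method that uses only such products cannot improve this dependence on $\gamma^*$ [16]. Thus one must choose between an expensive method that is insensitive to the data and a cheap method that slows down as the margin shrinks.

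We prove that this choice is unnecessary for *rough* kernels, defined in Section 5. For these kernels, $m\,\mathrm{polylog}(m)\log(1/\varepsilon)$ simple corrections solve the quadratic program to relative accuracy $\varepsilon$ on every training set. Given the kernel matrix, the total time is $m^2\,\mathrm{polylog}(m)\log(1/\varepsilon)$. The constants do not depend on the margin, the dimension, the bandwidth, the regularization or the distances between examples. To our knowledge, such a bound was not known in high dimension even for solving a linear system with the Laplace kernel.

Our method keeps the two-level design of IMA. An inner routine corrects mistakes at a fixed level, and an outer routine tightens that level and restarts from the previous solution. We change two things. The level is a tolerance on the dual objective, and a mistake involves a pair of examples, as in sequential minimal optimization (SMO) [22]. The number of corrections is then governed by the cost of transporting dual mass between examples. The main step is to show that, for a rough kernel, this cost is at most $\sqrt m\,\mathrm{polylog}(m)$ times the resulting change in the normal vector.

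Section 2 fixes the notation. Sections 3 and 4 present the two routines and analyze them for an arbitrary kernel. Section 5 proves the transport inequality and the main result, Theorem 5.3. Section 6 gives data sets that establish the limits of this result, and Section 7 concludes.

## 2. Preliminaries

Let $z_m=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be a training set. Let $k$ be a kernel with $k(x,x)=1$, feature map $\Phi$ and matrix $K$. We write $\boldsymbol x_i=\Phi(x_i)$ and $D_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|$. The $\boldsymbol x_i$ are assumed distinct, since repeated inputs can be merged by adding their losses. Logarithms are to base 2, and norms on the input space are Euclidean.

A vector $v\in\mathbb R^m$ is *balanced* if $\sum_i v_i=0$. It defines a normal vector $\boldsymbol w=\sum_i v_i\boldsymbol x_i$ and *scores* $f_i=\langle\boldsymbol w,\boldsymbol x_i\rangle$. We put $\|v\|_K^2=v^TKv=\|\boldsymbol w\|^2$. The training problem in dual variables is

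$$J^*=\min_{v\text{ balanced}}J(v),\qquad J(v)=\tfrac12\|v\|_K^2+\sum_{i=1}^m\phi_i(v_i). \tag{1}$$

Here each $\phi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex, with $\phi_i(0)$ finite. If $\phi_i(t)=\ell_i^*(-t)$, where $\ell_i^*$ is the conjugate of a convex loss $\ell_i$, then (1) is the dual of minimizing $\frac12\|\boldsymbol w\|^2+\sum_i\ell_i(f_i+b)$ over $\boldsymbol w$ and the bias $b$. The usual cases are the following, with $\phi_i=+\infty$ outside the stated range.

| Problem | $\phi_i(t)$ | Range |
|---|---|---|
| Hard margin | $-y_it$ | $y_it\ge0$ |
| Hinge loss | $-y_it$ | $0\le y_it\le C$ |
| Soft margin by $K+\lambda I$ | $-y_it+\lambda t^2/2$ | $y_it\ge0$ |
| Regression with $\lambda\ge0$ | $-y_it+\lambda t^2/2$ | all $t$ |

For classification, $y_i=\pm1$ and both classes occur. The margin of $\boldsymbol w$, with the best bias, is

$$\gamma(\boldsymbol w)=\frac{\min_{y_i=1}f_i-\max_{y_j=-1}f_j}{2\|\boldsymbol w\|}.$$

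Its maximum is $\gamma^*\le1$. The hard margin solution $\boldsymbol w^*$ attains it, with $\|\boldsymbol w^*\|=1/\gamma^*$ and $J^*=-1/(2\gamma^{*2})$.

A *transport plan* for a balanced vector $\delta$ is a nonnegative matrix $\pi$ with row sums $\max(\delta_i,0)$ and column sums $\max(-\delta_j,0)$. By Kantorovich–Rubinstein duality, the least cost of a plan is

$$W(\delta)=\min_\pi\sum_{i,j}\pi_{ij}D_{ij}=\max\Big\{\sum_i g_i\delta_i:\ |g_i-g_j|\le D_{ij}\text{ for all }i,j\Big\}. \tag{2}$$

The *transport constant* of the training set is the least $\kappa$ such that

$$W(\delta)\le\kappa\|\delta\|_K\quad\text{for every balanced }\delta. \tag{3}$$

Sections 3 and 4 assume only that $\kappa<\infty$. Then $K$ is positive definite on balanced vectors, so the minimum in (1) is attained.

## 3. Fixed tolerance perceptron (FTP)

A *pair update* on $(i,j)$ replaces $v$ by $v+t(e_i-e_j)$, where $t\ge0$ minimizes $J$ along this ray. To decide when to update, we fix a tolerance $\tau>0$ and define

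$$U_i=f_i+\inf_{t>0}\frac{\phi_i(v_i+t)-\phi_i(v_i)+\tau}{t},\qquad V_i=-f_i+\inf_{t>0}\frac{\phi_i(v_i-t)-\phi_i(v_i)+\tau}{t}.$$

These numbers lie in $(-\infty,+\infty]$. They are the prices per unit of raising and of lowering $v_i$, and convexity gives $U_i+V_i\ge0$. For the hinge loss, for example, $U_i=f_i-y_i+\tau/a_i$, where $a_i$ is the amount by which $v_i$ may still increase.

We count operations on real numbers, and charge unit cost for a price or a minimization along a ray. Both have closed forms in the four cases of Section 2.

**Lemma 3.1.** *If $U_i+V_j+\sqrt\tau D_{ij}<0$, then the pair update on $(i,j)$ decreases $J$ by at least $\tau/2$.*

**Proof.** The hypothesis forces $i\ne j$. Choose $t_i,t_j>0$ whose quotients $p_i,p_j$, in the definitions of $U_i$ and $V_j$, satisfy

$$f_i-f_j+p_i+p_j<-\sqrt\tau D_{ij}.$$

Let $t=\min(t_i,t_j,\sqrt\tau/D_{ij})$. By convexity,

$$\phi_i(v_i+t)-\phi_i(v_i)\le tp_i-\tau t/t_i,\qquad \phi_j(v_j-t)-\phi_j(v_j)\le tp_j-\tau t/t_j.$$

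The quadratic term of $J$ changes by $t(f_i-f_j)+t^2D_{ij}^2/2$. Since $tD_{ij}\le\sqrt\tau$, the total change is at most

$$-\tfrac12t\sqrt\tau D_{ij}-\tau t/t_i-\tau t/t_j.$$

All three terms are negative, and by the choice of $t$ one of them is at most $-\tau/2$. □

Testing all pairs would cost $m^2$ operations per update. We avoid this by giving each example a short list of *hubs*. The lists are the least-element lists of Cohen [8], and their guarantee is of the kind obtained by Thorup and Zwick [27].

**Lemma 3.2.** *Let $\sigma=4\log m+1$. In $O(m^2\log^2m)$ expected operations one can construct sets $L_i\subseteq\{1,\dots,m\}$, of total size $O(m\log^2m)$, such that every pair $i\ne j$ has a hub $h\in L_i\cap L_j$ with $D_{ih}+D_{jh}\le\sigma D_{ij}$.*

**Proof.** Let $B(i,r)=\{h:D_{ih}\le r\}$, and order the examples uniformly at random. Call $h$ a *record* for $i$ if it comes first in $B(i,D_{ih})$. The $l$th closest example to $i$ is a record with probability at most $1/l$. Hence $i$ has $O(\log m)$ records in expectation.

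Fix $i\ne j$ and put $B_l=B(i,2lD_{ij})$. Some integer $l$ with $0\le l\le\log m$ satisfies $|B_{l+1}|\le2|B_l|$. With probability at least $1/2$, the first element $h$ of $B_{l+1}$ lies in $B_l$. In that case $D_{ih}\le2lD_{ij}$ and $D_{jh}\le(2l+1)D_{ij}$. Both $B(i,D_{ih})$ and $B(j,D_{jh})$ are then contained in $B_{l+1}$, so $h$ is a record for both $i$ and $j$.

Let $L_i$ collect the records of $i$ in $\lceil2\log m\rceil+1$ independent orders. The probability that some pair lacks a suitable hub is at most $1/4$. The probability that the total size exceeds four times its mean is also at most $1/4$. The lists are found by sorting each row of $D$, and they are checked by scanning all lists once for each $i$. We repeat the construction until the check succeeds. □

We say that $(i,j)$ is a *mistake* if, for some $h\in L_i\cap L_j$,

$$\big(U_i+\sqrt\tau D_{ih}\big)+\big(V_j+\sqrt\tau D_{jh}\big)<0. \tag{4}$$

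For each hub, the two brackets can be minimized separately. A mistake is therefore found, or ruled out, in $O(m\log^2m)$ operations. This gives Algorithm 1.

**Algorithm 1.** Fixed tolerance perceptron.

```
1: Input: v and its scores, tolerance τ, hub lists
2: while some pair (i,j) is a mistake according to (4) do
3:     make the pair update on (i,j)
4:     refresh the scores using columns i and j of K
5: end while
6: return v
```

**Theorem 3.3** (*FTP convergence*). *Let $N=m+\sigma^2\kappa^2/2$. Started from a balanced $v^0$ with $J(v^0)<\infty$, FTP stops after at most $2(J(v^0)-J^*)/\tau$ updates. Its output satisfies*

$$J(v)-J^*\le N\tau. \tag{5}$$

**Proof.** By the triangle inequality, every mistake satisfies the hypothesis of Lemma 3.1. This bounds the number of updates.

When no mistake remains, Lemma 3.2 gives $U_i+V_j\ge-\sigma\sqrt\tau D_{ij}$ for all $i\ne j$. Let $v+\delta$ minimize $J$. By the definition of the prices,

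$$f_i\delta_i+\phi_i(v_i+\delta_i)-\phi_i(v_i)\ge\begin{cases}|\delta_i|U_i-\tau&\text{if }\delta_i>0,\\ |\delta_i|V_i-\tau&\text{if }\delta_i<0.\end{cases}$$

Let $\pi$ be an optimal plan for $\delta$. Summing over $i$ and applying (3), we obtain

$$\begin{aligned}J^*-J(v)&\ge\tfrac12\|\delta\|_K^2+\sum_{\delta_i>0>\delta_j}\pi_{ij}(U_i+V_j)-m\tau\\&\ge\tfrac12\|\delta\|_K^2-\sigma\sqrt\tau\,\kappa\|\delta\|_K-m\tau\\&\ge-\tfrac12\sigma^2\kappa^2\tau-m\tau.\qquad\square\end{aligned}$$

Up to sign and the addition of the score, the prices are the endpoints of the $\tau$-subdifferential of $\phi_i$. Their use to guarantee progress comes from Rockafellar's fortified descent for network flows [23]. Splitting $\delta$ into pair moves of consistent sign is standard in the analysis of SMO [20]. Here we choose the splitting of least cost in the metric of the feature space.

## 4. Incremental tolerance algorithm (ITA)

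The two parts of Theorem 3.3 fit together. A solution at tolerance $2\tau$ is within $2N\tau$ of the optimum, so only $4N$ corrections of size $\tau/2$ can follow it. Algorithm 2 repeats this step.

**Algorithm 2.** Incremental tolerance algorithm.

```
1: Input: training set, number of stages S
2: construct the hub lists; v ← 0
3: G ← largest decrease of J given by one pair update from 0
4: if G = 0 return v; otherwise τ ← 3G
5: for l = 1,...,S do
6:     τ ← τ/2
7:     v ← FTP(v, τ)
8: end for
9: return v
```

**Corollary 4.1.** *Each stage of ITA makes at most $4N$ updates. For $\varepsilon\in(0,1)$, after $\lceil\log(3N/\varepsilon)\rceil$ stages,*

$$J(v)-J^*\le\varepsilon\,(J(0)-J^*). \tag{6}$$

*For the hard margin problem and $\alpha\in(0,1)$, inequality (6) with $\varepsilon=(\alpha\gamma^*)^2/4$ implies $\gamma(\boldsymbol w)\ge(1-\alpha)\gamma^*$.*

**Proof.** By Lemma 3.1, the vector $0$ has no mistake at any tolerance greater than $2G$. If $G=0$, then (5) shows that $0$ is optimal. Otherwise (5) holds at the initial tolerance $3G$. By induction, the stage with tolerance $\tau$ starts within $2N\tau$ of $J^*$ and makes at most $4N$ updates. After $l$ stages the gap is at most $3NG\,2^{-l}$. Since $G\le J(0)-J^*$, this proves (6).

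Now let $v^*$ solve the hard margin problem. The optimality of $v^*$ gives $J(v)-J^*\ge\frac12\|v-v^*\|_K^2$. With the stated $\varepsilon$ the gap is at most $\alpha^2/8$, so $\|\boldsymbol w-\boldsymbol w^*\|\le\alpha/2$. Each score is then within $\alpha/2$ of its optimal value. Therefore

$$\gamma(\boldsymbol w)\ge\frac{1-\alpha/2}{1/\gamma^*+\alpha/2}\ge\frac{1-\alpha/2}{1+\alpha/2}\,\gamma^*\ge(1-\alpha)\gamma^*.\qquad\square$$

The analysis also covers SMO with the rule that always selects the pair of largest gain, a criterion studied by Glasmachers and Igel [11].

**Corollary 4.2.** *From any balanced $v$ with $J(v)<\infty$, the best pair update multiplies $J(v)-J^*$ by at most $1-1/(3m+3\kappa^2/2)$.*

**Proof.** Let $G$ be its gain. Take every $L_i$ to contain all examples, so that Theorem 3.3 holds with $\sigma=1$. There is no mistake at any tolerance greater than $2G$. Hence (5) gives $J(v)-J^*\le3G(m+\kappa^2/2)$. □

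Linear convergence of SMO was already known [21], with a rate that depends on the conditioning of $K$. Stochastic dual coordinate ascent [26] needs about $m(1+1/\lambda)\log(1/\varepsilon)$ updates for the matrix $K+\lambda I$. These bounds become arbitrarily large when examples approach each other and $\lambda\to0$. We show next that, for rough kernels, $\kappa$ does not.

## 5. Rough kernels

Let $0<\nu<1$ and $a,A>0$. We call $k$ *rough of order $\nu$* if

$$1-k(x,x')\le A\|x-x'\|^{2\nu}$$

and it has one of the following forms.

* **Radial.** $k(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}\mu(dt)$, where $\mu$ is a probability measure with $\mu(dt)\ge a\,t^{-1-\nu}dt$ on $[1,\infty)$.
* **Spherical.** The inputs are unit vectors and $k(x,x')=\sum_{n\ge0}k_n\langle x,x'\rangle^n$, where $k_0\ge0$ and $k_n\ge a\,n^{-1-\nu}$ for $n\ge1$.

Changing the bandwidth of a radial kernel only rescales the inputs. A bound valid for all training sets is therefore valid for all bandwidths.

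For $\exp(-\|x-x'\|^{2\nu})$, the measure $\mu$ is the one-sided stable law of index $\nu$. Its density is positive and continuous on $(0,\infty)$, and is asymptotic to a constant times $t^{-1-\nu}$ [30]. This kernel is therefore rough, and $\nu=1/2$ gives the Laplace kernel. The Matérn kernel of order $\nu<1$ is also rough, since its mixing density is proportional to $t^{-1-\nu}e^{-1/(4t)}$.

The ReLU neural tangent kernel with $l\ge1$ hidden layers and bias parameter $b\ne0$ is the following function $\Theta_l$ of $u=\langle x,x'\rangle$ [7]:

$$\Sigma_0=u,\quad\Theta_0=u+b^2,\quad\Sigma_l=A_1(\Sigma_{l-1}),\quad\Theta_l=\Sigma_l+\Theta_{l-1}A_0(\Sigma_{l-1})+b^2.$$

Here $A_0(u)=\frac12+\frac1\pi\arcsin u$ and $A_1(u)=\frac1\pi+\int_0^uA_0$. All these series have nonnegative coefficients. Those of $\Theta_l$ dominate those of $2^{1-l}(u+b^2)A_0(u)$, which are of order $n^{-3/2}$. Also, $\Theta_l$ is $\frac12$-Hölder in $u$, because $A_0$ is $\frac12$-Hölder and $A_1$ is Lipschitz. Thus $\Theta_l/\Theta_l(1)$ is rough of order $1/2$, with constants depending only on $l$ and $b$.

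The next theorem is the central step. It concerns only Euclidean distances. We write $C_\nu$ for constants that depend only on $\nu$.

**Theorem 5.1** (*Transport inequality*). *Let $0<\nu<1$ and let $x_1,\dots,x_m$ be distinct points of $\mathbb R^d$. Suppose that $\delta$ is balanced and that $|g_i-g_j|\le\|x_i-x_j\|^\nu$ for all $i,j$. Then*

$$\Big(\sum_i g_i\delta_i\Big)^2\le C_\nu\,m\log^3m\cdot\mathcal E(\delta),\qquad\text{where }\ \mathcal E(\delta)=-\sum_{i,j}\delta_i\delta_j\|x_i-x_j\|^{2\nu}.$$

The proof expands $g$ in random piecewise linear functions at all scales. Only about $m$ terms of the expansion are nonzero, and the weighted squares of the corresponding moments of $\delta$ are controlled, on average, by $\mathcal E(\delta)$.

**Proof.** Let $q=\lceil2\log m\rceil+1$. Draw independently a $q\times d$ matrix $P$ of standard normal entries, a uniform number $\xi\in[0,1)$, and uniform shifts $b_n\in[0,1)^q$ for $n\in\mathbb Z$. Put $s_n=2^{n+\xi}$.

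A standard normal variable has absolute value below $1/2$ with probability less than $1/2$. By a union bound, with probability at least $3/4$,

$$\|x_i-x_j\|\le2\|P(x_i-x_j)\|_\infty\quad\text{for all }i,j. \tag{7}$$

*Step 1: the expansion.* Put $Y_n(i)=Px_i/s_n+b_n$ and $Z_n(i)=(Y_n(i),Y_{n+1}(i))\in\mathbb R^{2q}$. For $u\in[0,1)$, define the *label* and the *double label* of $i$ at level $n$ by

$$c_n(i,u)=\lfloor Y_n(i)+u\mathbf 1\rfloor,\qquad e_n(i,u)=\lfloor Z_n(i)+u\mathbf 1\rfloor=(c_n(i,u),c_{n+1}(i,u)).$$

Floors are taken coordinatewise. We say that $i$ *attains* a label, or a double label, if it has it for some $u$.

Let $\psi_n(i)$ be the probability vector whose entry $\psi_n(i)_e$ is the measure of $\{u:e_n(i,u)=e\}$. For real numbers $y,y'$, the set of $u$ with $\lfloor y+u\rfloor\ne\lfloor y'+u\rfloor$ has measure at most $|y-y'|$. Consequently,

$$\text{measure of }\{u:e_n(i,u)\ne e_n(j,u)\}\le\|Z_n(i)-Z_n(j)\|_1. \tag{8}$$

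For each label $c$ attained at level $n$, let $z_n(c)$ be the least index attaining it. If $i$ and $j$ attain the same label, then $\|Y_n(i)-Y_n(j)\|_\infty<2$, that is,

$$\|P(x_i-x_j)\|_\infty<2s_n. \tag{9}$$

Assume (7) for the rest of this step, and define

$$F_n(i)=\int_0^1g_{z_n(c_n(i,u))}\,du.$$

By (7) and (9), $F_n(i)=g_i$ for all sufficiently negative $n$. As $n\to+\infty$, (8) shows that $c_n(i,u)=c_n(1,u)$ outside a set of vanishing measure, so $F_n(i)\to g_1$. Since $\delta$ is balanced, telescoping the differences $F_n-F_{n+1}$ gives

$$\sum_i g_i\delta_i=\sum_n\ \sum_{e=(c,c')}\big(g_{z_n(c)}-g_{z_{n+1}(c')}\big)\sum_i\delta_i\psi_n(i)_e, \tag{10}$$

where $e$ runs over the double labels attained at level $n$.

If $i$ attains $e=(c,c')$, then (7) and (9) place the points with indices $z_n(c)$ and $z_{n+1}(c')$ within $4s_n$ and $8s_n$ of $x_i$, respectively. The coefficient in (10) is thus at most $(12s_n)^\nu$ in absolute value. Let $M$ be the number of pairs $(n,e)$ in (10) with $z_n(c)\ne z_{n+1}(c')$, and let

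$$Q=\sum_n s_n^{2\nu}\Big\|\sum_i\delta_i\psi_n(i)\Big\|_2^2.$$

The Cauchy–Schwarz inequality yields

$$\Big(\sum_i g_i\delta_i\Big)^2\le12^{2\nu}MQ. \tag{11}$$

Both $M$ and $Q$ are defined whether or not (7) holds. We now bound their unconditional expectations.

*Step 2: the expectation of $M$.* Fix $P$ and $\xi$. For $i\ge2$, let $r_i=\min_{j<i}\|P(x_i-x_j)\|_\infty$, and let $p(i)$ attain this minimum. Almost surely $r_i>0$.

Charge each pair $(n,e)$ counted by $M$ to the least index $i$ attaining $e$. The indices $z_n(c)$ and $z_{n+1}(c')$ are distinct and at most $i$, so one of them is smaller than $i$. Hence $i\ge2$, and (9) gives $r_i<4s_n$. Moreover, $p(i)$ does not attain $e$.

An index attains at most $2q+1$ double labels per level, because each of the $2q$ coordinates changes at most once as $u$ increases. A point with vector $Z$ attains $e$ exactly when $[0,1)$ and the intervals $[e_l-Z_l,\,e_l+1-Z_l)$, $l=1,\dots,2q$, have a common element. This is decided by comparing the $q(2q+1)$ linear forms $Z_l$ and $Z_l-Z_{l'}$, $l<l'$, with integers.

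It follows that $i$ and $p(i)$ attain the same double labels unless, for one of these forms, an integer lies between its values at $Z_n(i)$ and $Z_n(p(i))$. Over the random shifts, the first value is uniform modulo one. The difference between the two values is fixed and is at most $2r_i/s_n$ in absolute value. The exception therefore has probability at most $6q^2r_i/s_n$, and

$$\mathbb E M\le(2q+1)\sum_{i\ge2}\ \sum_{n:\,s_n>r_i/4}\min\Big(1,\frac{6q^2r_i}{s_n}\Big)\le(2q+1)\,m\,\big(\log(24q^2)+3\big). \tag{12}$$

The last bound does not involve $P$ or $\xi$, so it also holds unconditionally.

*Step 3: the expectation of $Q$.* Since $\delta$ is balanced,

$$\Big\|\sum_i\delta_i\psi_n(i)\Big\|_2^2=-\tfrac12\sum_{i,j}\delta_i\delta_j\|\psi_n(i)-\psi_n(j)\|_2^2. \tag{13}$$

Fix $\xi$. The distance $\|\psi_n(i)-\psi_n(j)\|_2$ depends only on $Z_n(i)$ modulo $\mathbb Z^{2q}$ and on $Z_n(i)-Z_n(j)$. The former is uniform and independent of $P$. The latter is distributed as $t(\zeta,\zeta/2)$, where $t=\|x_i-x_j\|/s_n$ and $\zeta$ is standard normal in $\mathbb R^q$. Hence there is a function $H$, depending only on $q$, such that

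$$\mathbb E\big[\|\psi_n(i)-\psi_n(j)\|_2^2\ \big|\ \xi\big]=H(\|x_i-x_j\|/s_n).$$

By (8), the positive and negative parts of $\psi_n(i)-\psi_n(j)$ each have mass at most $\min(1,\frac32t\|\zeta\|_1)$. Since $\mathbb E\|\zeta\|_1^2\le q^2$, we have $H(t)\le2\min(1,4q^2t^2)$.

Averaging over $\xi$ turns the sum over levels into an integral. For $\rho>0$,

$$\mathbb E\sum_n s_n^{2\nu}H(\rho/s_n)=\frac1{\ln2}\int_0^\infty s^{2\nu-1}H(\rho/s)\,ds=I\rho^{2\nu},$$

where

$$I=\frac1{\ln2}\int_0^\infty s^{2\nu-1}H(1/s)\,ds\le\frac{(2q)^{2\nu}}{\nu(1-\nu)\ln2}.$$

The integral is finite because $0<\nu<1$. We may therefore sum (13) over the levels term by term, and we obtain

$$\mathbb E Q=\tfrac12I\,\mathcal E(\delta). \tag{14}$$

*Step 4: conclusion.* By Markov's inequality, each of the events $M>3\mathbb EM$ and $Q>3\mathbb EQ$ has probability at most $1/3$. Since $\frac14+\frac13+\frac13<1$, some outcome avoids both and satisfies (7). For this outcome, (11), (12) and (14) give the bound $C_\nu\,m\,q^{1+2\nu}\log q\cdot\mathcal E(\delta)$. The theorem follows because $1+2\nu<3$. □

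**Corollary 5.2.** *For a rough kernel, every training set satisfies $\kappa^2\le C\,m\log^3m$, where $C$ depends only on $\nu$, $a$ and $A$.*

**Proof.** In this proof, $C$ denotes constants that depend only on $\nu,a,A$. We use the binomial series

$$(1-u)^\nu=1-\sum_{n\ge1}\beta_nu^n\quad(|u|\le1),\qquad0<\beta_n\le C_\nu n^{-1-\nu}.$$

Let $\delta$ be balanced. In the spherical case, $D_{ij}^2\le2A\|x_i-x_j\|^{2\nu}$. By (2) and Theorem 5.1, $W(\delta)^2\le C\,m\log^3m\cdot\mathcal E(\delta)$. Also, $\|x_i-x_j\|^2=2(1-\langle x_i,x_j\rangle)$, and every power of the inner product is a positive semidefinite kernel. Therefore

$$\mathcal E(\delta)=2^\nu\sum_{n\ge1}\beta_n\sum_{i,j}\delta_i\delta_j\langle x_i,x_j\rangle^n\le C\|\delta\|_K^2.$$

In the radial case, write $\rho_{ij}=\|x_i-x_j\|$ and $B(t)=\sum_{i,j}\delta_i\delta_je^{-t\rho_{ij}^2}\ge0$. For each $r\in[1,2]$, the Gaussian feature map, scaled by $1/\sqrt2$, provides Euclidean points $x_i^r$ with

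$$\|x_i^r-x_j^r\|^2=1-e^{-r\rho_{ij}^2}\ge\tfrac12\min(1,\rho_{ij}^2).$$

Thus $D_{ij}^2\le2\min(1,A\rho_{ij}^{2\nu})\le C\|x_i^r-x_j^r\|^{2\nu}$. Applying (2) and Theorem 5.1 to these points gives

$$W(\delta)^2\le C\,m\log^3m\sum_{n\ge1}\beta_nB(nr).$$

It remains to average over $r$:

$$\int_1^2\sum_{n\ge1}\beta_nB(nr)\,dr=\int_1^\infty B(t)\sum_{t/2\le n\le t}\frac{\beta_n}{n}\,dt\le C\int_1^\infty B(t)\,t^{-1-\nu}dt\le\frac Ca\|\delta\|_K^2.\qquad\square$$

We can now state the main result.

**Theorem 5.3.** *Fix a rough kernel. The following statements hold for every training set in every dimension, every choice of the $\phi_i$, and all $\varepsilon,\alpha\in(0,1)$. The constants depend only on $\nu$, $a$ and $A$.*

1. *ITA attains the relative accuracy (6) in $O(m\log^5m\,\log(m/\varepsilon))$ updates. Given $K$, it uses $O(m^2\log^7m\,\log(m/\varepsilon))$ expected operations.*
2. *For the hard margin problem, ITA attains margin $(1-\alpha)\gamma^*$ in $O(m\log^5m\,\log(m/(\alpha\gamma^*)))$ updates.*
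3. *SMO with the pair of largest gain attains (6) in $O(m\log^3m\,\log(2/\varepsilon))$ updates.*

**Proof.** Corollary 5.2 gives $N=O(m\log^5m)$. The update counts follow from Corollaries 4.1 and 4.2. Each update of ITA costs $O(m\log^2m)$ operations, and the initialization costs $O(m^2\log^2m)$ in expectation. □

The matrix $K$ need not be stored. If its two relevant columns are recomputed at each update, ITA uses $O(m\log^2m)$ words of memory beyond the data.

Random partitions were used to estimate transport costs by Charikar [6] and by Indyk and Thaper [13], and to extend Lipschitz functions by Lee and Naor [17]. Summing bounded Lipschitz maps over scales to obtain a power of the distance goes back to Assouad [1]. Theorem 5.1 draws on these ideas. Ball's bound on the inverse of a Euclidean distance matrix [3] depends on the least distance between points. The reverse inequalities of Vayer and Gribonval [28] between transport and kernel norms apply to restricted classes of measures. Theorem 5.1 depends only on the number of points.

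Among algorithms, the closest in spirit is the graph Laplacian solver of Kelner et al. [15], which also makes a nearly linear number of elementary corrections. Fast high-accuracy kernel solvers are known for Matérn-type linear systems in fixed dimension [24], and for Gaussian SVMs in logarithmic dimension with small radius [12]. Neither covers arbitrary high-dimensional data.

## 6. Hard data sets and lower bounds

If the examples are far apart, all of them are support vectors. At least $m/2$ pair updates are then needed for high accuracy. The quadratic running time is also conditionally optimal, among all algorithms.

The strong exponential time hypothesis (SETH), in its randomized form, has the following consequence [29]. Let $n=\lceil\log^2m\rceil$, and let $S,T\subseteq\{0,1\}^n$ satisfy $|S|+|T|=m$. For no $c>0$ can one decide in time $O(m^{2-c})$ whether some $s\in S$ and $t\in T$ are orthogonal. The next proof adapts the Gaussian reduction of Backurs et al. [2].

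**Proposition 6.1.** *Assume SETH, and fix $0<\nu<1$ and $c>0$. For the kernels $\exp(-\theta\|x-x'\|^{2\nu})$, no algorithm approximates $\gamma^*$ within a factor $1\pm\alpha$ in time $m^{2-c}\,\mathrm{poly}(d,\log(1/(\alpha\gamma^*)))$.*

**Proof.** Map $s\in S$ to $(s,\mathbf 1-s,0)$ and $t\in T$ to $(-t,0,\mathbf 1-t)$ in $\mathbb R^{3n}$. Their squared distance is $2n+2\langle s,t\rangle$. Put

$$k_0=e^{-\theta(2n)^\nu},\qquad k_1=e^{-\theta(2n+2)^\nu}.$$

Choose $\theta=O(n\log m)$ so that $e^{-\theta}\le1/(10m)$ and $k_1\le k_0/(10m^2)$.

Given labels $y$ on these $m$ points, add a copy of each point with the opposite label, displaced by $2n+2$ along a new coordinate. Let $K$ be the kernel matrix of the originals, $K'$ the matrix between originals and copies, and $\Gamma=K-K'$. The absolute row sums of $\Gamma-I$ are at most $1/10$. Hence $v=\Gamma^{-1}y$ satisfies $\|v-y\|_\infty\le1/9$.

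The vector $(v,-v)$ is balanced, has the signs of the labels, and gives every example functional margin one. It is therefore optimal, and

$$\gamma^{*-2}=2y^T\Gamma^{-1}y\le3m.$$

Label $S$ by $+1$, and let $\gamma_+$ and $\gamma_-$ be the optimum margins when $T$ is labeled $+1$ and $-1$, respectively. Let $E=\Gamma_{ST}$, which has nonnegative entries, and let $z=\Gamma^{-1}(0,\mathbf 1_T)$. From $\Gamma_{SS}z_S+Ez_T=0$ we get

$$\gamma_-^{-2}-\gamma_+^{-2}=-8\,\mathbf 1^Tz_S=8\,(\Gamma_{SS}^{-1}\mathbf 1)^TEz_T.$$

The entries of $\Gamma_{SS}^{-1}\mathbf 1$ and of $z_T$ lie in $[8/9,10/9]$. The difference is thus between 6 and 10 times the sum of the entries of $E$.

If an orthogonal pair exists, some entry of $E$ is at least $k_0-k_1$, so the difference is at least $5k_0$. Otherwise every entry is at most $k_1$, so the difference is at most $k_0/4$. Accuracy $\alpha=k_0/(100m)$ distinguishes the two cases. Both $d$ and $\log(1/(\alpha\gamma^*))$ are polylogarithmic in $m$. □

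Known subquadratic methods for high-dimensional kernel matrices, such as those of Shah et al. [25], have running times polynomial in the inverse accuracy. They are consistent with this bound.

Finally, Theorem 5.3 cannot be extended to $\nu=1$.

**Proposition 6.2.** *Take the Gaussian kernel $e^{-(x-x')^2}$ and the three inputs $-h,0,h$, with labels $+1,-1,+1$ and $0<h\le1/2$. For the hard margin problem, every sequence of pair updates from $0$ needs at least $1/(6h)$ updates to reach $J\le J^*/2$.*

**Proof.** Write $v=(v_1,-v_1-v_3,v_3)$, $s=v_1+v_3$ and $r=v_1-v_3$. Then $\boldsymbol w=s\boldsymbol p+r\boldsymbol q$, where $\boldsymbol p=(\boldsymbol x_1+\boldsymbol x_3)/2-\boldsymbol x_2$ and $\boldsymbol q=(\boldsymbol x_1-\boldsymbol x_3)/2$ are orthogonal. Their norms satisfy

$$\|\boldsymbol p\|^2=\tfrac32+\tfrac12e^{-4h^2}-2e^{-h^2}\le4h^4,\qquad\|\boldsymbol q\|^2=\tfrac12(1-e^{-4h^2})\ge h^2.$$

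Since $J=\frac12s^2\|\boldsymbol p\|^2+\frac12r^2\|\boldsymbol q\|^2-2s$, we have $J^*\le-1/(2h^4)$. Reaching $J^*/2$ therefore requires $s\ge1/(8h^4)$.

Every iterate has $J\le0$, and hence $|r|\le2\sqrt s/h$. A pair update from $(s,r)$ to $(s',r')$ leaves one of $v_1,v_3,s$ unchanged, so

$$|s'-s|\le|r'-r|\le2(\sqrt s+\sqrt{s'})/h.$$

Thus $\sqrt s$ increases by at most $2/h$ per update. At least $1/(2\sqrt8\,h)>1/(6h)$ updates are needed. □

For other algorithms too, the Gaussian kernel is as hard as an arbitrary one. Let $x_i$ be any vectors in the unit ball, with linear margin $\gamma_{\rm lin}>0$. Their Gram matrix determines the matrix $K_{ij}=e^{-\theta\|x_i-x_j\|^2}$ in $O(m^2)$ operations. For balanced $\delta$ with $\|\delta\|_1=2$, Taylor's formula gives

$$\Big|\,\|\delta\|_K^2-2\theta\big\|\textstyle\sum_i\delta_ix_i\big\|^2\Big|\le32\theta^2.$$

The optimum margin is half the distance between the convex hulls of the two classes, so $|\gamma^{*2}/(2\theta)-\gamma_{\rm lin}^2|\le4\theta$. A nearly quadratic high-accuracy algorithm for Gaussian kernel matrices would thus compute the margin for every kernel.

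## 7. Discussion

For rough kernels, the aim behind IMA can be met without giving up accuracy. A mistake-driven method with warm starts reaches the SVM solution at the cost of polylogarithmically many passes, on every training set. Under SETH, no high-accuracy algorithm for this family of kernels is polynomially faster. The reason is geometric: by Corollary 5.2, any change in the normal vector can be carried out by moving dual mass over a short total distance.

Among the kernels $\exp(-\theta\|x-x'\|^\beta)$, pair updates enjoy this guarantee exactly when $\beta<2$. This agrees with the observation of Belkin et al. [4] that Laplace kernels fit noisy labels in far fewer epochs than Gaussian kernels. The Gaussian kernel used in the experiments of [19] is not covered, and our constants grow as $\beta\to2$.

Our bounds count real arithmetic operations. We have not optimized the logarithmic factors or tested the algorithm numerically. It remains open whether updates on larger groups of examples give a similar result for Matérn kernels of order $\nu\ge1$.
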